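\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On the disjunction convex hull of two generalized\\
cross polytopes: a greedy proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convex hull $\D\subset\R^{d+1}$ of a disjunction of two
generalized cross polytopes in $\R^d$, modeled with one binary variable.
Qu and Lee found a complete linear description of $\D$, and they have proved
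it twice, each time by analyzing hyperplanes. We give a short direct proof.
A point satisfying the inequalities is cut in two at one coordinate, and a
single inequality of the system shows that the two pieces express the point
as a convex combination of points of the input polytopes. No duality or
polyhedral theory is needed. We also recover, in a few lines each, that all
of the inequalities describe facets and the criterion for optimal big-M
lifting to suffice.
\end{abstract}

\section{Introduction}

The requirement that $x\in\R^d$ lie in one of two polytopes can be modeled
with a binary variable $z$. The strongest linear formulation in these
variables is an inequality description of the convex hull $\D$ of the
feasible pairs $(x,z)$. For $d\le 2$, and for hyper-rectangles, it is enough
to lift the facets of the two polytopes \cite{QL25}. This fails for
``generalized cross polytopes'', the unit balls of weighted $1$-norms. The
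main theorem of Qu and Lee in \cite{QL26a} describes $\D$ completely for any
two such polytopes, in any dimension. They later derived it again from a
description for any number of such polytopes \cite{QL26b}.

Both of those proofs start from an unknown hyperplane and work to relate it
to the proposed inequalities. We start instead from a point that satisfies
the inequalities, and we write down a convex combination that places it in
$\D$. The combination comes from Dantzig's greedy rule for the continuous
knapsack problem \cite{Dan57}, and verifying it takes one line.

\medskip
\noindent{\bf Organization and Contributions.}
In \S\ref{sec:def}, we define $\D$ and note a sufficient condition for
membership. In \S\ref{sec:prior}, we discuss the earlier proofs and the
classical ideas that we borrow; no result quoted there is used in our
arguments. In \S\ref{sec:complete}, we give the new proof of the complete
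description, which is our contribution. In \S\ref{sec:facets}, we recover
the companion results of \cite{QL26a} on facets and lifting. In
\S\ref{sec:outlook}, we comment on the reach of the method.

\medskip
\noindent{\bf Terminology and notation.}
We write $[d]:=\{1,\ldots,d\}$, and $\mathbf e_i$ is the $i$-th unit vector
of $\R^d$. The terms \emph{valid}, \emph{facet} and \emph{full dimensional}
have their usual meanings; see \cite{Zie95}.

\section{Definitions and an elementary result}\label{sec:def}

Fix $d\ge1$ and vectors $a^0,a^1\in\R^d$ with positive entries. For
$k\in\{0,1\}$, let
\[
w_k(x):=\sum_{i\in[d]}a^k_i|x_i|,
\qquad
\Po_k:=\{x\in\R^d: w_k(x)\le1\},
\qquad
\bar\Po_k:=\Po_k\times\{k\}.
\]
The $\Po_k$ are \emph{generalized cross polytopes}, and their
\emph{disjunction convex hull} is $\D:=\conv(\bar\Po_0\cup\bar\Po_1)$.
All that we need about membership in $\D$ is the following.

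\begin{proposition}\label{prop:split}
If $w_0(u)\le 1-z$ and $w_1(v)\le z$, then $(u+v,z)\in\D$.
\end{proposition}

\begin{proof}
The $w_k$ are norms, so $0\le z\le1$, and we can write $u=(1-z)p$ and $v=zq$
with $p\in\Po_0$ and $q\in\Po_1$ (take $p=0$ if $z=1$, and $q=0$ if $z=0$).
Then $(u+v,z)=(1-z)(p,0)+z(q,1)$.
\end{proof}

\section{Prior results}\label{sec:prior}

\subsection{The earlier proofs}

We know of two proofs of Theorem~\ref{thm:complete} below. The original one
\cite[Theorem 13]{QL26a} is by contradiction. It separates a point from $\D$
by a hyperplane, and it normalizes the coefficient of $z$ by minimizing a
convex function. It then shows that an auxiliary piecewise-linear function
is positive at the ratio of the support values of $\Po_1$ and $\Po_0$,
locates this ratio between two breakpoints, and obtains a violated
inequality from one of them.

The second proof \cite[Corollary 17]{QL26b} specializes a theory for any
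number of generalized cross polytopes. An arbitrary facet inequality
involving $x$ is put into a normal form, and its tight extreme points are
encoded as arcs of a bipartite graph. Affinely independent sets correspond
to forests, so the graph is connected. For two polytopes, connectedness
forces the coefficients to have the required form.

\subsection{Classical ideas}

Proposition~\ref{prop:split} is one direction of Balas' extended formulation
for a union of polyhedra \cite{Bal79}; see \cite{Vie19} for its statement in
terms of gauge functions. Finding suitable $u$ and $v$ with a given sum is a
continuous knapsack problem, and we use the rule of \cite{Dan57}: sort the
items by ratio, take them in order, and divide the first one that does not
fit. The same rule assigns goods to two countries by comparative advantage
in Ricardian trade theory \cite{DFS77}; see \cite{Jos16} for a polyhedral
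view of that theory. Finally, the sum
$\sum_i\min\{a^0_i,ta^1_i\}|x_i|$, which appears below, is familiar in
interpolation theory as the $K$-functional
$\min\{w_0(u)+tw_1(v):u+v=x\}$ of two weighted $1$-norms \cite{BL76}. We
claim none of these ideas. Our observation is that the greedy rule proves the
theorem of Qu and Lee directly, without even an appeal to its optimality.

\section{Two generalized cross polytopes}

\subsection{The complete description}\label{sec:complete}

Let $r_i:=a^0_i/a^1_i>0$, and number the coordinates so that
$r_1\le\cdots\le r_d$, with ties in any order. For $i,j\in[d]$, let
\begin{equation}\label{eq:alpha}
\alpha_i(j):=\min\{a^0_i,\;r_ja^1_i\}=
\begin{cases}
a^0_i, & \text{if } i\le j;\\
r_ja^1_i, & \text{if } i\ge j.
\end{cases}
\end{equation}
Both cases apply when $i=j$. The inequalities of Qu and Lee are
\begin{equation}\tag{$F(j,s)$}\label{F}
\sum_{i\in[d]}s_i\alpha_i(j)x_i+(1-r_j)z\le1,
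\end{equation}
for $j\in[d]$ and $s\in\{\pm1\}^d$. (In \cite{QL26a}, the constants $1$ and
$r_j$ are written as $M_0(j):=\max_i\alpha_i(j)/a^0_i$ and
$M_1(j):=\max_i\alpha_i(j)/a^1_i$; both maxima are attained at $i=j$.)
For fixed $j$, these $2^d$ inequalities together say that
\begin{equation}\tag{$\bar F(j)$}\label{Fbar}
\sum_{i\in[d]}\alpha_i(j)|x_i|\le(1-z)+r_jz.
\end{equation}

\begin{theorem}[{\cite[Theorem 13]{QL26a}}]\label{thm:complete}
A point $(x,z)$ lies in $\D$ if and only if $0\le z\le1$ and it satisfies
\ref{F} for every $j\in[d]$ and $s\in\{\pm1\}^d$.
\end{theorem}

\begin{proof}
$(\Rightarrow)$: Inequality \ref{Fbar} holds on $\bar\Po_0$ because
$\alpha_i(j)\le a^0_i$, and on $\bar\Po_1$ because
$\alpha_i(j)\le r_ja^1_i$. So the linear inequalities \ref{F}, like
$0\le z\le1$, hold on the convex hull $\D$.

$(\Leftarrow)$: If $w_0(x)\le1-z$, apply Proposition~\ref{prop:split} with
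$u=x$ and $v=0$. Otherwise, let $j$ be the least index with
$\sum_{i\le j}a^0_i|x_i|>1-z$. Cut $x$ at coordinate $j$ into
\begin{align*}
u&:=(x_1,\ldots,x_{j-1},\ \theta x_j,\ 0,\ldots,0),\\
v&:=(0,\ldots,0,\ (1-\theta)x_j,\ x_{j+1},\ldots,x_d),
\end{align*}
with $\theta\in[0,1]$ chosen so that $w_0(u)=1-z$. This is possible because
$w_0(u)\le1-z$ at $\theta=0$ and $w_0(u)>1-z$ at $\theta=1$. By
\eqref{eq:alpha} and \ref{Fbar},
\[
w_0(u)+r_jw_1(v)\;=\;\sum_{i\in[d]}\alpha_i(j)|x_i|\;\le\;(1-z)+r_jz .
\]
Hence $w_1(v)\le z$, and $(x,z)\in\D$ by Proposition~\ref{prop:split}.
\end{proof}

\begin{example}
Take $a^0=(2,3,4)$ and $a^1=(5,6,7)$, as in \cite[Example 10]{QL26a}, so that
$r=(\frac25,\frac12,\frac47)$. Let $x=(\frac18,\frac18,\frac1{28})$ and
$z=\frac12$. The partial sums of $w_0(x)$ begin with $\frac14$ and
$\frac58$, so $j=2$ and $\theta=\frac23$. The pieces are
$u=(\frac18,\frac1{12},0)$ and $v=(0,\frac1{24},\frac1{28})$. Here
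$\bar F(2)$ holds with equality, so $w_1(v)=\frac12$, and we obtain
\[
(x,z)=\tfrac12\left(\tfrac14,\tfrac16,0,0\right)
+\tfrac12\left(0,\tfrac1{12},\tfrac1{14},1\right),
\]
the midpoint of a point of $\bar\Po_0$ and a point of $\bar\Po_1$.
\end{example}

\begin{remark}
For a given point with $0\le z\le1$, the proof consults at most one
inequality: \ref{F}, with $j$ the cutting index and $s$ chosen so that
$s_ix_i=|x_i|$. Thus, once the ratios are sorted, $O(d)$ arithmetic
operations produce either a violated inequality or a convex combination that
certifies membership in $\D$.
\end{remark}

\subsection{Facets and lifting}\label{sec:facets}

Theorem~\ref{thm:complete} does not depend on this subsection, which shows
that the description is minimal apart from repetitions. The polytope $\D$ is
full dimensional, because $\bar\Po_0$ and $\bar\Po_1$ are $d$-dimensional and
lie in distinct parallel hyperplanes. They are the facets described by
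$z\ge0$ and $z\le1$. Following \cite{QL25}, we call the other facets
\emph{vertical}. The next proof uses the tight points of \cite{QL26a}, and it
eliminates them one at a time, as in \cite[Lemma 5]{QL26b}.

\begin{theorem}[{\cite[Theorem 12]{QL26a}}]\label{thm:facet}
Each \ref{F} is facet describing for $\D$.
\end{theorem}

\begin{proof}
The inequality is valid, and by \eqref{eq:alpha} it is tight at the $d+1$
points
\[
(s_i\mathbf e_i/a^0_i,\,0)\quad(i\le j),
\qquad
(s_i\mathbf e_i/a^1_i,\,1)\quad(i\ge j)
\]
of $\D$. Suppose that a linear combination of them vanishes. For $i\ne j$,
only one of the points has $x_i\ne0$, so its multiplier is zero. The two
remaining points, $(s_j\mathbf e_j/a^0_j,0)$ and $(s_j\mathbf e_j/a^1_j,1)$,
are linearly independent. So all $d+1$ points are linearly, and hence
affinely, independent.
\end{proof}

Let $c^{\mathsf T}x\le\beta$ describe a facet of $\Po_0$ or of $\Po_1$. Its
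\emph{optimal big-M lifting} is $c^{\mathsf T}x\le(1-z)h_0+zh_1$, where
$h_k:=\max\{c^{\mathsf T}y:y\in\Po_k\}=\max_i|c_i|/a^k_i$.

\begin{corollary}[{cf.\ \cite[Theorem 14]{QL26a}}]
Let $R:=\{r_1,\ldots,r_d\}$. Then $\D$ has exactly $2^d|R|$ vertical facets,
and optimal big-M lifting yields all of them if and only if $|R|\le2$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:complete} and~\ref{thm:facet}, the vertical facets are
those described by the \ref{F}. Each \ref{F} has right-hand side $1$, and its
coefficients determine and are determined by the pair $(r_j,s)$. This gives
the count. The facets of $\Po_k$ are described by
$\sum_is_ia^k_ix_i\le1$. For $k=0$, we have $(h_0,h_1)=(1,r_d)$, and the
lifting is $F(d,s)$. For $k=1$, we have $(h_0,h_1)=(1/r_1,1)$, and the
lifting is $F(1,s)$ divided by $r_1$. So lifting yields every vertical facet
exactly when $R=\{r_1,r_d\}$.
\end{proof}

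\section{Outlook}\label{sec:outlook}

If $x\ge0$, then the pieces $u$ and $v$ are nonnegative as well. So the same
proof shows that adding $x\ge0$ to the system of
Theorem~\ref{thm:complete} describes the disjunction convex hull of the two
simplices $\Po_k\cap\R^d_+$. For three or more generalized cross polytopes,
different pairs can order the coordinates differently, and our argument does
not apply as it stands. It would be interesting to have an equally explicit
decomposition behind the description that \cite{QL26b} gives in that case.

\end{document}
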